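# A short proof of the complexity of GT-SARAH for decentralized non-convex finite-sum optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the minimization of $N=nm$ smooth non-convex functions held in equal shares by the $n$ nodes of a directed network with spectral gap $1-\lambda$. Xin, Khan, and Kar proved that their method GT-SARAH reaches an $\epsilon$-accurate stationary point with
$$\mathcal O\big(\max\{N^{1/2},\ n(1-\lambda)^{-2},\ n^{2/3}m^{1/3}(1-\lambda)^{-1}\}\,\Delta\epsilon^{-2}\big)$$
gradient computations, where $\Delta$ measures the initial error. We give a short, elementary proof of their theorem under the same assumptions, for every minibatch size, and on a larger range of step-sizes. We bound every error by the sum of the squared steps of the iterates, and then bound that sum by solving one scalar inequality. No matrix recursion or Lyapunov function is needed. A few more lines show that the third term of the maximum can be deleted when the weight matrix is lazy.

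## 1. Introduction

The problem of interest is
$$\min_{\mathbf x\in\mathbb R^p}F(\mathbf x):=\frac1n\sum_{i=1}^n f_i(\mathbf x),\qquad f_i(\mathbf x):=\frac1m\sum_{j=1}^m f_{i,j}(\mathbf x).\tag{1.1}$$
Node $i$ of a directed graph knows only the smooth, possibly non-convex functions $f_{i,1},\dots,f_{i,m}$, and messages travel only along edges. The goal is a random point $\widehat{\mathbf x}$ with $\mathbb E\|\nabla F(\widehat{\mathbf x})\|^2\le\epsilon^2$.

GT-SARAH, due to Xin, Khan, and Kar [1], combines recursive variance reduction [2, 3] with gradient tracking [4, 5, 6]. The main theorem of [1] gives its gradient and communication complexities, with explicit dependence on $n$, $m$, the minibatch size, and the spectral gap. We reprove that theorem here.

### 1.1. Challenges with the existing analysis

The proof in [1] uses seventeen lemmas and seven appendices. Most of the work has three sources.

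(i) The local estimator errors and their network average are bounded by two separate recursions.

(ii) Each step of the iterates is immediately bounded by consensus and tracking errors. These errors then obey a coupled $2\times2$ system, whose spectral radius and resolvent must be estimated.

(iii) Each full-gradient restart feeds the history of a whole inner loop into that system. The system must therefore be unrolled and solved with a delayed feedback term.

### 1.2. Main contributions

Let $D$ be the expected sum of the squared steps over the whole run, averaged over the nodes. Keeping $D$ as the unknown removes all three difficulties.

(i) The sampling noises are orthogonal across nodes as well as across time. The local and averaged mean-squared errors are therefore *exactly proportional*, and one identity controls both.

(ii) Each noise term enters the estimator error once and leaves it once, at the next restart. Hence the squared increments of the estimators, restarts included, sum to at most $6L^2D$. The analysis of the network then never sees the double loop.

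(iii) The tracking and consensus errors are bounded one after the other by the same scalar estimate. This gives an inequality of the form $D\le D/2+\cdots$, which closes the proof.

We recover all three theorems of [1], including the explicit constants of the outer-loop bound. For lazy weights we also improve the complexity (Corollary 3.6).

### 1.3. Related work

We know of no proof of the main theorem of [1] other than the original. The earlier analysis of D-GET [7] gives a worse dependence on $n$ and leaves the dependence on the spectral gap implicit. DESTRESS [8], ProxGT-SR-E [9], and DEAREST [10] obtain better network dependence by changing the algorithm: they mix several times per iteration. The concise Lyapunov proof in [10] uses this extra mixing to make the contraction factor a small absolute constant, so it does not give the theorem of [1]. Table 1 compares the arguments.

**Table 1.** Structure of the proofs.

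| Proof | Mixing per update | Estimator errors | Closing step |
|---|---|---|---|
| GT-SARAH [1] | one round, directed | two recursions | $2\times2$ system with delayed feedback |
| DEAREST [10] | several rounds, symmetric | two recursions | $2\times2$ recursion and a four-term Lyapunov function |
| GT-SARAH, this paper | one round, directed | one identity | one scalar inequality |

Several of our ingredients are known, although we prove them here. Lemma 4.1 is the usual descent argument with an inexact gradient, as in [1, 12]. Orthogonality in time is the basis of [2, 3]. Closing a cycle of bounds between norms of whole sequences is the small-gain idea that Nedić, Olshevsky, and Shi [6] applied to gradient tracking for strongly convex costs. Sums over the horizon also appear in [1, 11], both of which treat the local and averaged errors separately. Sharper network bounds for gradient tracking under additional spectral assumptions appear in [13, 14], and Corollary 3.6 is in that spirit. Our contribution is the reduction to $D$ in Lemma 4.2 and the decoupled proof that it permits.

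### 1.4. Paper outline and notation

Section 2 recalls the algorithm, Section 3 states the results, and Section 4 derives them from three lemmas. Section 5 concludes. Appendices A–C prove the lemmas. Appendix D treats lazy weights and is not needed for the theorems of [1].

We write $\|\cdot\|$ for the Euclidean and spectral norms. The weight matrix is $\underline{\mathbf W}=\{\underline w_{ir}\}$, and
$$\mathbf W:=\underline{\mathbf W}\otimes\mathbf I_p,\qquad \mathbf J:=\tfrac1n\mathbf 1_n\mathbf 1_n^\top\otimes\mathbf I_p.$$
For $\mathbf u\in\mathbb R^{np}$ with blocks $\mathbf u_1,\dots,\mathbf u_n$, put $\overline{\mathbf u}:=\frac1n\sum_i\mathbf u_i$ and $\widetilde{\mathbf u}:=\mathbf u-\mathbf J\mathbf u$. The matrix $\mathbf J$ is an orthogonal projection, and $\|\mathbf J\mathbf u\|^2=n\|\overline{\mathbf u}\|^2$. The vector $\nabla\mathbf f(\mathbf u)$ has blocks $\nabla f_i(\mathbf u_i)$. The symbols $\mathcal O$ and $\Theta$ hide only universal constants.

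## 2. The algorithm: GT-SARAH

The parameters are a step-size $\alpha>0$, an inner-loop length $q\ge1$, and a minibatch size $B\in\{1,\dots,m\}$. We number the iterations consecutively by $k\ge0$. Iteration $k$ is a *restart* if $q+1$ divides $k$, and an *inner iteration* otherwise. An outer loop consists of a restart and the next $q$ iterations.

At a restart, node $i$ sets $\mathbf v_i^k=\nabla f_i(\mathbf x_i^k)$. At an inner iteration, it draws indices $\tau_{i,1}^k,\dots,\tau_{i,B}^k$ and sets
$$\mathbf v_i^k=\mathbf v_i^{k-1}+\frac1B\sum_{l=1}^B\Big(\nabla f_{i,\tau_{i,l}^k}(\mathbf x_i^k)-\nabla f_{i,\tau_{i,l}^k}(\mathbf x_i^{k-1})\Big).\tag{2.1}$$
All nodes start from one deterministic point $\overline{\mathbf x}^0$, and $\mathbf y^0=\mathbf v^0$. For $k\ge1$, the states and gradient trackers are
$$\mathbf x^k=\mathbf W\mathbf x^{k-1}-\alpha\mathbf y^{k-1},\qquad \mathbf y^k=\mathbf W\mathbf y^{k-1}+\mathbf v^k-\mathbf v^{k-1}.\tag{2.2}$$
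For $k=(s-1)(q+1)+t$ with $0\le t\le q$, our $\mathbf x^k,\mathbf v^k,\mathbf y^k$ are the vectors $\mathbf x^{t,s},\mathbf v^{t,s},\mathbf y^{t+1,s}$ of [1].

## 3. Main results

### 3.1. Assumptions

The following assumptions are those of [1] and are in force throughout.

**Assumption 1.** Each $f_{i,j}$ is differentiable, $F^*:=\inf F>-\infty$, and there is $L>0$ such that
$$\frac1m\sum_{j=1}^m\|\nabla f_{i,j}(\mathbf a)-\nabla f_{i,j}(\mathbf b)\|^2\le L^2\|\mathbf a-\mathbf b\|^2\qquad\text{for all } i \text{ and all }\mathbf a,\mathbf b\in\mathbb R^p.$$

By Jensen's inequality, each $\nabla f_i$ and $\nabla F$ are then $L$-Lipschitz.

**Assumption 2.** The indices $\tau_{i,l}^k$ are independent and uniform on $\{1,\dots,m\}$.

**Assumption 3.** The matrix $\underline{\mathbf W}$ is nonnegative, primitive, and doubly stochastic, with positive diagonal.

The theorems use Assumption 3 only through its standard consequences [5]:
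$$\mathbf W\mathbf J=\mathbf J\mathbf W=\mathbf J,\qquad\lambda:=\|\mathbf W-\mathbf J\|<1.$$
We abbreviate
$$\rho:=\frac q{nB},\qquad G:=\frac1n\sum_{i=1}^n\|\nabla f_i(\overline{\mathbf x}^0)\|^2,\qquad\Delta:=L\big(F(\overline{\mathbf x}^0)-F^*\big)+G,$$
and define two step-size thresholds:
$$\overline\alpha:=\frac1L\min\Big\{\frac{(1-\lambda)^2}7,\ \frac1{\sqrt{6\rho}}\Big\},\qquad\widehat\alpha:=\min\Big\{\overline\alpha,\ \frac{1-\lambda}{(14+32\rho)^{1/3}L}\Big\}.$$

### 3.2. Almost sure and mean-squared convergence

**Theorem 3.1.** *If $0<\alpha\le\overline\alpha$, then for every node $i$ both $\|\nabla F(\mathbf x_i^k)\|$ and $\|\mathbf x_i^k-\overline{\mathbf x}^k\|$ tend to zero as $k\to\infty$, almost surely and in mean square.*

### 3.3. Complexities for finding first-order stationary points

We use the accuracy criterion of [1].

**Definition 3.2.** Let $K=S(q+1)$ and
$$M_K:=\sum_{k=0}^{K-1}\frac1n\sum_{i=1}^n\mathbb E\Big[\|\nabla F(\mathbf x_i^k)\|^2+L^2\|\mathbf x_i^k-\overline{\mathbf x}^k\|^2\Big].$$
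GT-SARAH *finds an $\epsilon$-accurate stationary point in $S$ outer loops* if $M_K\le K\epsilon^2$.

In that case, a point $\widehat{\mathbf x}$ drawn uniformly from these $nK$ iterates satisfies $\mathbb E\|\nabla F(\widehat{\mathbf x})\|^2\le\epsilon^2$.

**Theorem 3.3.** *If $0<\alpha\le\widehat\alpha$, then GT-SARAH finds an $\epsilon$-accurate stationary point in $S$ outer loops for every positive integer*
$$S\ge S_\epsilon:=\frac{4L\big(F(\overline{\mathbf x}^0)-F^*\big)+G}{(q+1)\alpha L\epsilon^2}.$$

The next statement is the main theorem of [1].

**Theorem 3.4.** *Let $B\in\{1,\dots,m\}$ and $q=\Theta(m/B)$, and let $\alpha\le\widehat\alpha$ satisfy $\alpha=\Theta(\widehat\alpha)$. If $S_\epsilon\ge1$, then GT-SARAH finds an $\epsilon$-accurate stationary point with*
$$\mathcal H_B=\mathcal O\Big(\max\Big\{\frac{nB}{(1-\lambda)^2},\ N^{1/2},\ \frac{m^{1/3}n^{2/3}B^{1/3}}{1-\lambda}\Big\}\frac\Delta{\epsilon^2}\Big)$$
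*component gradient computations in total and*
$$\mathcal K_B=\mathcal O\Big(\max\Big\{\frac1{(1-\lambda)^2},\ \frac{m^{1/2}}{n^{1/2}B},\ \frac{m^{1/3}}{n^{1/3}B^{2/3}(1-\lambda)}\Big\}\frac\Delta{\epsilon^2}\Big)$$
*communication rounds. If $S_\epsilon<1$, one outer loop suffices, at a cost of $\mathcal O(N)$ gradients and $\mathcal O(m/B)$ rounds.*

Taking $B=1$ gives the bound in the abstract. The case $S_\epsilon<1$ is left implicit in [1]. It must be stated separately because the first iteration costs $N$ gradients however large $\epsilon$ is.

**Remark 3.5 (the step-sizes of [1] are covered).** In our notation, [1] requires
$$\alpha L\le\min\Big\{\frac{(1-\lambda^2)^2}{8\sqrt{42}},\ \frac1{2\sqrt{6\rho}},\ \Big(\frac4{7+24\rho}\Big)^{\kappa}\,\frac{1-\lambda^2}{12}\Big\},$$
with $\kappa=1/4$ for asymptotic convergence and $\kappa=1/3$ for the complexity bounds. Since $1-\lambda^2\le2(1-\lambda)$, the first two entries already force $\alpha\le\overline\alpha$. For $\kappa=1/3$, the cube of the third entry is at most $(1-\lambda)^3/(54(7+24\rho))$, so $\alpha\le\widehat\alpha$ as well. The main theorem of [1] is proved with $\alpha$ at this upper bound, which is $\Theta(\widehat\alpha)$.

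**Corollary 3.6 (lazy weights).** *Suppose that $\underline w_{ii}\ge1/2$ for all $i$. Then Theorems 3.3 and 3.4 hold with $\overline\alpha$ in place of $\widehat\alpha$ and with the third entry of each maximum deleted. In particular, when $S_\epsilon\ge1$, the choice $B=\lceil(m/n)^{1/2}(1-\lambda)^2\rceil$ gives*
$$\mathcal H_B=\mathcal O\Big(\max\Big\{\frac n{(1-\lambda)^2},\ N^{1/2}\Big\}\frac\Delta{\epsilon^2}\Big),\qquad\mathcal K_B=\mathcal O\Big(\frac\Delta{(1-\lambda)^2\epsilon^2}\Big).$$

Any admissible $\underline{\mathbf W}$ can be replaced by the lazy matrix $(\mathbf I_n+\underline{\mathbf W})/2$, which uses the same graph and has at least half the spectral gap. The centralized rate $\mathcal O(N^{1/2}\Delta\epsilon^{-2})$ is thus attained for $n=\mathcal O(N^{1/2}(1-\lambda)^2)$, whereas [1] requires $n=\mathcal O(N^{1/2}(1-\lambda)^3)$.

## 4. Convergence analysis

Fix $K=S(q+1)$. For a random sequence $\mathbf u=(\mathbf u^k)_{k\ge0}$ in $\mathbb R^{np}$, define
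$$\|\mathbf u\|_K^2:=\frac1n\sum_{k=0}^{K-1}\mathbb E\|\mathbf u^k\|^2,\qquad\delta\mathbf u^k:=\mathbf u^k-\mathbf u^{k-1}\quad(k\ge1),\qquad\delta\mathbf u^0:=\mathbf 0.$$
Let $\mathbf e^k:=\mathbf v^k-\nabla\mathbf f(\mathbf x^k)$ be the estimator error, and put
$$D:=\|\delta\mathbf x\|_K^2,\qquad C:=\|\widetilde{\mathbf x}\|_K^2,\qquad V:=\|\mathbf J\mathbf v\|_K^2.$$
These numbers measure the steps, the consensus error, and the mean search direction. They are finite because each iterate takes finitely many values.

Averaging (2.2) over the nodes and using $\mathbf y^0=\mathbf v^0$ gives $\overline{\mathbf y}^k=\overline{\mathbf v}^k$ by induction. Therefore
$$\overline{\mathbf x}^{k+1}=\overline{\mathbf x}^k-\alpha\overline{\mathbf v}^k.\tag{4.1}$$

### 4.1. Auxiliary relationships

The first three lemmas hold for every $\alpha>0$.

**Lemma 4.1 (descent).**
$$M_K\le\frac{4\big(F(\overline{\mathbf x}^0)-F^*\big)}\alpha-2(1-\alpha L)V+4\|\mathbf J\mathbf e\|_K^2+7L^2C.$$

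The proof is in Appendix A. The next lemma contains everything we need about sampling and restarts.

**Lemma 4.2 (estimator).**
$$\|\mathbf J\mathbf e\|_K^2\le\rho L^2D,\qquad\|\delta\mathbf v\|_K^2\le6L^2D.$$

The proof is in Appendix B. The third lemma concerns only the linear recursions (2.2).

**Lemma 4.3 (network).**
$$\|\widetilde{\mathbf y}\|_K^2\le\frac G{1-\lambda}+\frac{\|\delta\mathbf v\|_K^2}{(1-\lambda)^2},\qquad C\le\frac{\alpha^2\|\widetilde{\mathbf y}\|_K^2}{(1-\lambda)^2},\qquad D\le\alpha^2V+4C.$$

The proof is in Appendix C. Substituting these bounds into one another gives the estimate behind all three theorems.

**Lemma 4.4.** *If $0<\alpha\le\overline\alpha$, then*
$$M_K\le\frac{4\big(F(\overline{\mathbf x}^0)-F^*\big)}\alpha+(14+32\rho)\frac{\alpha^2L^2G}{(1-\lambda)^3}.\tag{4.2}$$

*Proof.* Put $T:=\alpha^2G/(1-\lambda)^3$. Lemmas 4.2 and 4.3, together with $\alpha L\le(1-\lambda)^2/7$, give
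$$C\le\frac{\alpha^2\|\widetilde{\mathbf y}\|_K^2}{(1-\lambda)^2}\le T+\frac{6\alpha^2L^2}{(1-\lambda)^4}D\le T+\frac D8.\tag{4.3}$$
Hence $D\le\alpha^2V+4T+D/2$, and so
$$D\le2\alpha^2V+8T,\qquad C\le\tfrac14\alpha^2V+2T.\tag{4.4}$$
Insert $\|\mathbf J\mathbf e\|_K^2\le\rho L^2D$ and (4.4) into Lemma 4.1:
$$M_K\le\frac{4\big(F(\overline{\mathbf x}^0)-F^*\big)}\alpha+(14+32\rho)L^2T-\Big(2-2\alpha L-8\rho\alpha^2L^2-\tfrac74\alpha^2L^2\Big)V.$$
Since $\alpha L\le1/7$ and $\rho\alpha^2L^2\le1/6$, the last bracket is at least $2-\frac27-\frac43-\frac1{28}>0$. ∎

### 4.2. Proofs of the main theorems

*Proof of Theorem 3.1.* The right side of (4.2) does not depend on $K$. For each $i$, the nonnegative variables $\|\nabla F(\mathbf x_i^k)\|^2+L^2\|\mathbf x_i^k-\overline{\mathbf x}^k\|^2$ therefore have summable expectations, which must tend to zero. By monotone convergence, the sum of these variables is almost surely finite, so they also tend to zero almost surely. ∎

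*Proof of Theorem 3.3.* If $\alpha\le\widehat\alpha$, then $(14+32\rho)\alpha^3L^3\le(1-\lambda)^3$. The last term of (4.2) is then at most $G/(\alpha L)$. Thus $M_K\le(q+1)S_\epsilon\epsilon^2\le K\epsilon^2$. ∎

*Proof of Theorem 3.4.* An outer loop uses $n(m+2qB)=\Theta(nBq)=\Theta(N)$ gradients and $\mathcal O(q)$ communication rounds. With Theorem 3.3, this settles the case $S_\epsilon<1$.

Otherwise take $S=\lceil S_\epsilon\rceil\le2S_\epsilon$, so that $K\le8\Delta/(\alpha L\epsilon^2)$. The run costs $\mathcal O(K)$ rounds and $\mathcal O(nBK)$ gradients. The two bounds follow from
$$\frac1{\alpha L}=\Theta\Big(\max\Big\{\frac1{(1-\lambda)^2},\ \rho^{1/2},\ \frac{\rho^{1/3}}{1-\lambda}\Big\}\Big),\qquad\rho=\Theta\Big(\frac m{nB^2}\Big).\qquad∎$$

## 5. Conclusions

The guarantees of GT-SARAH follow from one cycle of bounds. The steps control the increments of the estimators, these control the consensus error, and the consensus error and the mean direction control the steps. Summing over the whole run before closing the cycle leaves a single scalar inequality. The argument also locates the cube-root term of the complexity: it comes from the steps caused by the initial disagreement among the local gradients, and lazy weights remove it.

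## Appendix A. Proof of Lemma 4.1

Write $\mathbf g^k:=\nabla F(\overline{\mathbf x}^k)$. By (4.1) and the $L$-smoothness of $F$,
$$\begin{aligned}F(\overline{\mathbf x}^{k+1})-F(\overline{\mathbf x}^k)&\le-\alpha\langle\mathbf g^k,\overline{\mathbf v}^k\rangle+\frac{\alpha^2L}2\|\overline{\mathbf v}^k\|^2\\&=-\frac\alpha2\Big(\|\mathbf g^k\|^2+(1-\alpha L)\|\overline{\mathbf v}^k\|^2-\|\overline{\mathbf v}^k-\mathbf g^k\|^2\Big).\end{aligned}$$
We have $\overline{\mathbf v}^k-\mathbf g^k=\overline{\mathbf e}^k+\frac1n\sum_i\big(\nabla f_i(\mathbf x_i^k)-\nabla f_i(\overline{\mathbf x}^k)\big)$. Since $\nabla f_i$ and $\nabla F$ are $L$-Lipschitz,
$$\|\overline{\mathbf v}^k-\mathbf g^k\|^2\le2\|\overline{\mathbf e}^k\|^2+\frac{2L^2}n\|\widetilde{\mathbf x}^k\|^2,\qquad\frac1n\sum_i\|\nabla F(\mathbf x_i^k)\|^2\le2\|\mathbf g^k\|^2+\frac{2L^2}n\|\widetilde{\mathbf x}^k\|^2.$$
Before taking expectations, the $k$th term of $M_K$ is therefore at most
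$$2\|\mathbf g^k\|^2+\frac{3L^2}n\|\widetilde{\mathbf x}^k\|^2\le\frac4\alpha\big(F(\overline{\mathbf x}^k)-F(\overline{\mathbf x}^{k+1})\big)-2(1-\alpha L)\|\overline{\mathbf v}^k\|^2+4\|\overline{\mathbf e}^k\|^2+\frac{7L^2}n\|\widetilde{\mathbf x}^k\|^2.$$
Sum over $0\le k<K$, take expectations, and use $F\ge F^*$. ∎

## Appendix B. Proof of Lemma 4.2

Define the noise by $\boldsymbol\xi^k:=\delta\mathbf e^k$ at inner iterations and $\boldsymbol\xi^k:=\mathbf 0$ at restarts. Let $\mathcal F^k$ be generated by the indices drawn before iteration $k$. It determines $\mathbf x^0,\dots,\mathbf x^k$ and all earlier noises.

By (2.1), at an inner iteration $\boldsymbol\xi_i^k$ is the average of $B$ sampled gradient differences, each centered at its conditional mean $\nabla f_i(\mathbf x_i^k)-\nabla f_i(\mathbf x_i^{k-1})$. Given $\mathcal F^k$, the $nB$ centered differences are independent. Each has conditional second moment at most $L^2\|\delta\mathbf x_i^k\|^2$, by Assumption 1 and because centering cannot increase a second moment. Consequently,
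$$\|\boldsymbol\xi\|_K^2\le\frac{L^2D}B,\qquad\mathbb E\langle\boldsymbol\xi_i^k,\boldsymbol\xi_r^h\rangle=0\quad\text{whenever }(i,k)\ne(r,h).$$
The second relation follows by conditioning on $\mathcal F^{\max\{k,h\}}$.

The error vanishes at restarts, so $\mathbf e^k=\sum_{h=k_0+1}^k\boldsymbol\xi^h$, where $k_0\le k$ is the latest restart. Since $n\|\mathbf J\mathbf e^k\|^2=\|\sum_i\mathbf e_i^k\|^2$, orthogonality gives
$$n\,\mathbb E\|\mathbf J\mathbf e^k\|^2=\mathbb E\|\mathbf e^k\|^2=\sum_{h=k_0+1}^k\mathbb E\|\boldsymbol\xi^h\|^2.\tag{B.1}$$
Each $h$ occurs on the right for at most $q$ values of $k$. Hence $\|\mathbf J\mathbf e\|_K^2\le\frac qn\|\boldsymbol\xi\|_K^2\le\rho L^2D$.

At an inner iteration, $\delta\mathbf e^k=\boldsymbol\xi^k$. At a restart $k>0$, we have $\delta\mathbf e^k=-\mathbf e^{k-1}$, whose mean square is, by (B.1), the sum of $\mathbb E\|\boldsymbol\xi^h\|^2$ over the preceding outer loop. Each noise term is thus counted at most twice, so $\|\delta\mathbf e\|_K^2\le2\|\boldsymbol\xi\|_K^2$. Finally, $\delta\mathbf v^k=\nabla\mathbf f(\mathbf x^k)-\nabla\mathbf f(\mathbf x^{k-1})+\delta\mathbf e^k$ for $k\ge1$, and therefore
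$$\|\delta\mathbf v\|_K^2\le2L^2D+4\|\boldsymbol\xi\|_K^2\le6L^2D.\qquad∎$$

## Appendix C. Proof of Lemma 4.3

Suppose that $\mathbf u^k=\mathbf W\mathbf u^{k-1}+\mathbf b^k$ for $k\ge1$, with $\mathbf u^0$ deterministic and $\mathbf b^0:=\mathbf 0$. Then $\widetilde{\mathbf u}^k=(\mathbf W-\mathbf J)\widetilde{\mathbf u}^{k-1}+\widetilde{\mathbf b}^k$. By convexity of the square,
$$\|\widetilde{\mathbf u}^k\|^2\le\Big(\lambda\|\widetilde{\mathbf u}^{k-1}\|+(1-\lambda)\frac{\|\widetilde{\mathbf b}^k\|}{1-\lambda}\Big)^2\le\lambda\|\widetilde{\mathbf u}^{k-1}\|^2+\frac{\|\widetilde{\mathbf b}^k\|^2}{1-\lambda}.$$
Summing over $1\le k<K$, taking expectations, and rearranging gives
$$\|\widetilde{\mathbf u}\|_K^2\le\frac{\|\widetilde{\mathbf u}^0\|^2}{n(1-\lambda)}+\frac{\|\widetilde{\mathbf b}\|_K^2}{(1-\lambda)^2}.$$

For the first claim, take $\mathbf u=\mathbf y$ and $\mathbf b=\delta\mathbf v$, and note that $\|\widetilde{\mathbf y}^0\|^2\le nG$ and $\|\widetilde{\mathbf b}^k\|\le\|\mathbf b^k\|$. For the second, take $\mathbf u=\mathbf x$ and $\mathbf b^k=-\alpha\mathbf y^{k-1}$, and note that $\widetilde{\mathbf x}^0=\mathbf 0$.

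For the third, (4.1) gives the orthogonal decomposition $\delta\mathbf x^k=-\alpha\mathbf J\mathbf v^{k-1}+\delta\widetilde{\mathbf x}^k$ for $k\ge1$. Since $\|\delta\widetilde{\mathbf x}^k\|^2\le2\|\widetilde{\mathbf x}^k\|^2+2\|\widetilde{\mathbf x}^{k-1}\|^2$, we obtain
$$D\le\alpha^2V+\|\delta\widetilde{\mathbf x}\|_K^2\le\alpha^2V+4C.\tag{C.1}$$
∎

## Appendix D. Proof of Corollary 3.6

We sharpen the last step of (C.1). The matrix $2\mathbf W-\mathbf I$ is nonnegative and doubly stochastic, so its norm is at most $1$. By the parallelogram law,
$$\|\mathbf W\mathbf u\|^2+\|\mathbf u-\mathbf W\mathbf u\|^2=\tfrac12\|\mathbf u\|^2+\tfrac12\|(2\mathbf W-\mathbf I)\mathbf u\|^2\le\|\mathbf u\|^2.$$
Take $\mathbf u=\widetilde{\mathbf x}^{k-1}$, for which $\mathbf W\mathbf u=\widetilde{\mathbf x}^k+\alpha\widetilde{\mathbf y}^{k-1}$. Then
$$\|\delta\widetilde{\mathbf x}^k\|^2\le2\|\mathbf u-\mathbf W\mathbf u\|^2+2\alpha^2\|\widetilde{\mathbf y}^{k-1}\|^2\le2\|\widetilde{\mathbf x}^{k-1}\|^2-2\|\widetilde{\mathbf x}^k\|^2-4\alpha\langle\widetilde{\mathbf x}^k,\widetilde{\mathbf y}^{k-1}\rangle.$$
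Let $\alpha\le\overline\alpha$. Telescoping from $\widetilde{\mathbf x}^0=\mathbf 0$, and then using the Cauchy–Schwarz inequality and (4.3), gives
$$\|\delta\widetilde{\mathbf x}\|_K^2\le4\alpha\|\widetilde{\mathbf x}\|_K\|\widetilde{\mathbf y}\|_K\le4(1-\lambda)\Big(T+\frac D8\Big).$$
The first bound in (4.4) thus improves to $D\le2\alpha^2V+8(1-\lambda)T$, and (4.2) holds with $32\rho(1-\lambda)$ in place of $32\rho$. Moreover,
$$\big(14+32\rho(1-\lambda)\big)\frac{\alpha^3L^3}{(1-\lambda)^3}\le\frac{14}{7^3}+\frac{32}{6\cdot7}<1.$$
The proofs of Theorems 3.3 and 3.4 now apply with $\overline\alpha$ in place of $\widehat\alpha$, where $1/(\overline\alpha L)=\Theta(\max\{(1-\lambda)^{-2},\rho^{1/2}\})$. The stated choice of $B$ satisfies
$$\frac{nB}{(1-\lambda)^2}\le N^{1/2}+\frac n{(1-\lambda)^2},\qquad\frac{m^{1/2}}{n^{1/2}B}\le\frac1{(1-\lambda)^2},$$
which gives the last two bounds. ∎
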